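# LATTE: The Exact Price of Efficient Byzantine-Robust Subspace Fitting with Label Skewness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label skewness, the honest gradients of a federated system lie near a subspace whose dimension is at most the number of classes $c$. The BOBA aggregator exploits this by minimizing a trimmed reconstruction loss, but it needs either exponential time or an accurate initialization from server data. We determine what polynomial time can achieve for this objective. If $f$ of the $n$ clients are Byzantine and the server may ignore $s$ further clients, the critical dimension of the fitted subspace is exactly $c(1+f/s)$. Slightly above this dimension, our algorithm *LATTE* comes within a constant factor of exhaustive search and uses no server data. Below it, no efficient algorithm achieves any finite factor, for any fixed $f/n$ and $s/n$, unless NP has randomized subexponential algorithms. Arbitrarily accurate noisy server data do not change this. The lower bound rests on a new gap theorem: it is hard to tell whether an $\alpha$ fraction of given points lies in an $\alpha+2\rho$ fraction of the dimensions, or every $\rho$ fraction of them spans the whole space. This answers, in a strong form, a question of Hardt and Moitra.

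## 1 INTRODUCTION

In federated learning (FL) (McMahan et al., 2017), a server trains a model from gradients reported by clients. Some clients may be Byzantine and report arbitrary vectors (Blanchard et al., 2017). Defending against them is hardest when the honest clients also disagree with one another.

Bao et al. (2024) observed that one common source of disagreement has a simple geometry. If clients differ only in their proportions of $c$ classes, their expected gradients lie in an affine subspace of dimension $c-1$. The first stage of their aggregation rule (AGR), BOBA, fits this subspace by minimizing the squared distances to all but $f$ of the gradients. Projection then removes the part of an attack that leaves the subspace.

They analyze two solvers. Exhaustive search has a loss governed by the clients' noise alone, but takes exponential time. Alternating optimization is fast in practice, but its guarantee also contains the noise of a small server dataset. We ask how closely an efficient solver can match exhaustive search.

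A solver has two natural ways to make its task easier. It can ignore more clients, which causes selection bias. It can also fit more dimensions, which lets more of the attack through. We show that the two costs obey an exact law:
$$
(\text{extra dimensions})\times(\text{extra ignored clients})\;=\;c\times f .
$$
Our contributions are the following.

- We formulate subspace fitting as a trade-off between these two costs (Sec. 3).
- We give LATTE (Leverage-Adjusted Trimmed subspace Estimator). It attains the law to arbitrary precision, with a constant-factor loss and without server data or an honest majority (Sec. 4).
- We prove that no polynomial-time algorithm beats the law at any fixed ratios $f/n$ and $s/n$, under a standard complexity assumption. When the ratios are part of the input, improving its constant is NP-hard under randomized reductions (Sec. 5).

## 2 RELATED WORKS

**Robust AGRs with non-IID clients.** Karimireddy et al. (2022) show that heterogeneity causes an unavoidable optimization error. Bao et al. (2024) introduce the honest subspace and the objective studied here. For IID clients, Liu et al. (2023) build on Diakonikolas et al. (2021) to find a subspace inside which the server relies on its own data. Their error grows with the dimension of that subspace, which is a further reason to keep it small.

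**Algorithms for subspace fitting with outliers.** Hardt and Moitra (2013) recover a subspace from points in general position whenever its share of the points exceeds its share of the dimensions. Bhaskara and Kumar (2018) approximate the trimmed loss using extra dimensions and extra ignored points. Their loss factor is close to one, while their dimension has an additional logarithmic factor that depends on a condition number. LATTE accepts a constant loss factor and attains the optimal dimension. Its reweighting loop comes from Cohen et al. (2015), and its scores are the ridge leverage scores used by Cohen et al. (2017).

**Hardness of subspace fitting.** Finding a hyperplane through many points is NP-hard (Khachiyan, 1995; Guruswami and Raghavendra, 2009; Bhattiprolu et al., 2025). Kudria and Luo (2026) prove the related hardness of unique decoding over finite fields, and Simonov et al. (2019) study the dependence on the ambient dimension. A hyperplane instance becomes trivial once a single extra dimension is allowed.

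Closest to our lower bound, Hardt and Moitra (2013) show that their threshold is optimal under the Small Set Expansion hypothesis. They ask for a proof from standard assumptions for subspaces other than hyperplanes. We give one. Our conclusion also rules out every proper subspace, whereas theirs concerns subspaces of the planted dimension.

**Hardness of expansion.** We start from the quasi-random PCP of Khot (2006), which is known to exclude an approximation scheme for sparsest cut (Ambühl et al., 2011). We amplify its small gap to an arbitrarily large one for hypergraph cuts of prescribed size. Passing to a symmetrized product is an idea of Raghavendra et al. (2012). Our isoperimetric lemma is in the style of Talagrand (1993) and Bobkov and Götze (1999). Our conversion of cuts into ranks parallels linear network coding (Avestimehr et al., 2011). OpenAI (2026) recently proved constant-factor NP-hardness of uniform sparsest cut. We use that result only in Theorem 5.5, since its statement does not prescribe the size of the cut.

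## 3 SUBSPACE FITTING WITH LABEL SKEWNESS

**Setup.** The server receives $g_1,\dots,g_n\in\mathbb R^d$, of which at most $f$ are Byzantine. Class $z\in[c]$ has expected gradient $\gamma_z$. An honest client $i$ has a label distribution $p_i$, and
$$
\mathbb E g_i=\sum_{z=1}^c p_{iz}\gamma_z,\qquad \mathbb E\|g_i-\mathbb E g_i\|^2\le\epsilon^2 .
$$
The instance is *noise-free* if every honest client reports $\mathbb E g_i$. The server may also hold unbiased *server gradients* $\hat\gamma_z$ with $\mathbb E\|\hat\gamma_z-\gamma_z\|^2\le\epsilon_s^2$.

Inputs are rational, and running time is measured in their bit length. Algorithms may be randomized, with success probability $2/3$.

**Definition 3.1 (Trimmed loss).** For an affine subspace $\mathcal P$ and an integer $j<n$, let
$$
\ell_j(\mathcal P)=\min_{|I|=n-j}\ \sum_{i\in I}\operatorname{dist}(g_i,\mathcal P)^2,
\qquad
\mathrm{OPT}=\min_{\dim\mathcal P\le c-1}\ell_f(\mathcal P).
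$$

The affine hull of the $\gamma_z$ shows that $\mathbb E\,\mathrm{OPT}\le(n-f)\epsilon^2$. This is the guarantee of Bao et al. for exhaustive search. For alternating optimization they obtain $2(n-f)(\epsilon^2+\epsilon_s^2)$. The second term dominates when the server has much less data than a client.

**Two relaxations.** We compare $\ell_{f+s}(\mathcal P)$ with $\mathrm{OPT}$, where $1\le s<n-f$, and we allow $\dim\mathcal P$ to exceed $c$. These relaxations mirror the two challenges identified by Bao et al.

- *Selection bias.* The $s$ additional ignored clients may be honest holders of rare classes.
- *Increased vulnerability.* An attack along any additional dimension survives the projection.

## 4 PROPOSED LATTE ALGORITHM

For weights $w\in(0,1]^n$ and $\lambda>0$, define
$$
M(w)=\sum_i w_i g_ig_i^\top,\qquad \tau_i(w)=w_i\,g_i^\top(\lambda I+M(w))^{-1}g_i .
$$
The leverage $\tau_i$ measures how much of a dimension client $i$ claims. At the right scale $\lambda$, the honest clients together claim about $c$.

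LATTE caps each claim at about $c/s$. At most $s$ honest clients can then reach the cap, and the Byzantine clients together claim at most about $cf/s$.

> **Algorithm 1 (LATTE).** Input: $g_1,\dots,g_n$, $c,f,s$, and $\eta\in(0,1/5]$.
>
> 1. Set $\theta=\dfrac{(1+\eta)c}{(1-\eta)s}$ and $k_{\max}=(1+4\eta)\,c\,(1+f/s)$.
> 2. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, through the first value that is at least $\sum_i\|g_i\|^2/(\eta c)$:
>    - **Reweight.** Start from $w=\mathbf 1$. While some $\tau_i(w)>\theta$, replace $w_i$ by $(1-\eta)w_i$.
>    - **Fit.** Record the span of the eigenvectors of $M(w)$ with eigenvalue above $\lambda/\eta$. Also record $\operatorname{span}\{g_i:w_i=1\}$.
> 3. Among the recorded subspaces of dimension at most $k_{\max}$, return one minimizing $\ell_{f+s}$.

To define $\lambda_0$, let $Q$ be a common denominator of the entries and let $B=\max\{1,\sum_i\|Qg_i\|^2\}$. Set $\nu_0=Q^{-2}B^{-n}$ and $\lambda_0=\eta\nu_0/2$.

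**Computational complexity.** Since $\tau_i\le w_i\|g_i\|^2/\lambda$, client $i$ is reweighted at most $1+\eta^{-1}\log_+(\|g_i\|^2/(\lambda\theta))$ times at each scale. There are polynomially many scales. Counting an eigendecomposition as a polynomial-time operation, LATTE runs in time polynomial in the input length and $1/\eta$.

## 5 THEORETICAL ANALYSIS

We first state the guarantee of LATTE and then show that its dimension is optimal. All proofs are in Appendix A.

**Theorem 5.1 (Upper bound).** *On every input, LATTE returns a subspace $\hat{\mathcal P}$ with*
$$
\dim\hat{\mathcal P}\le(1+4\eta)\,c\Big(1+\frac fs\Big),
\qquad
\ell_{f+s}(\hat{\mathcal P})\le\frac{4}{\eta^2}\Big(1+\frac fs\Big)\mathrm{OPT}.
$$

For fixed $\eta$ and $f/s$, the expected loss is $O(n\epsilon^2)$. This is the order obtained by exhaustive search, and it has no $\epsilon_s$ term.

The lower bound uses the following assumption, which is implied by the randomized Exponential Time Hypothesis.

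**Assumption 5.2.** For some $\kappa>0$, SAT instances of size $N$ cannot be decided in randomized time $2^{N^\kappa}$.

**Theorem 5.3 (Subspace gap).** *Fix $\alpha,\rho\in(0,1)$. Under Assumption 5.2, no polynomial-time algorithm, given $n$ vectors in $\mathbb Q^D$, distinguishes the following cases.*

- *YES: the vectors split into two sets $H$ and $H^c$, with $\alpha\le|H|/n\le\alpha+\rho$, such that*
$$
\operatorname{rank}H\le\Big(\frac{|H|}{n}+\rho\Big)D,\qquad \operatorname{rank}H^c\le\Big(\frac{|H^c|}{n}+\rho\Big)D .
$$
- *NO: every set of at least $\rho n$ of the vectors spans $\mathbb Q^D$.*

For example, suppose all the points lie on two subspaces, each of dimension at most $0.51D$. It is still hard to find a linear hyperplane through one percent of them.

Taking $\alpha=(1-\varepsilon)\delta$ and $\rho=\varepsilon\delta/2$ gives hardness of the $(\varepsilon,\delta)$ Gap-Inlier problem of Hardt and Moitra (2013, Definition 3.2), for all constants $\varepsilon,\delta\in(0,1)$.

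**Theorem 5.4 (Lower bound at every ratio).** *Fix rationals $\beta,\phi>0$ with $\beta+\phi<1$, and a constant $K<1+\beta/\phi$. Under Assumption 5.2, no polynomial-time algorithm, given a noise-free label-skew instance with $f=\beta n$ and $s=\phi n$, finds an affine subspace with*
$$
\dim\mathcal P\le Kc\qquad\text{and}\qquad \ell_{f+s}(\mathcal P)=0 .
$$
*This remains true if the algorithm also receives the clients' reported label distributions and server gradients for all classes. Here $\epsilon_s>0$ may be any prescribed number of polynomial bit length, while the $\gamma_z$ are at distance at least one from each other.*

**Theorem 5.5 (NP-hardness).** *Fix $\eta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, given a noise-free instance with arbitrary $f\le n/2$ and $s$, finds an affine subspace with $\dim\mathcal P\le c+(1-\eta)cf/s$ and $\ell_{f+s}(\mathcal P)=0$.*

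For $f\ge1$, running LATTE with parameter $\eta f/(5(f+s))$ achieves dimension $c+(1+\eta)cf/s$. We draw three conclusions.

- *The trade-off is exact.* Noise-free instances have $\mathrm{OPT}=0$. The best efficient loss factor therefore jumps from a constant to infinity at dimension $c(1+f/s)$.
- *Server noise cannot be removed from the guarantee for free.* Below this dimension, no efficient solver has a loss bound that vanishes with $\epsilon$ alone. This includes the dimension $c-1$ used by BOBA.
- *Attackers obtain their full share of the dimensions.* Even a server willing to ignore almost every client must fit about $c/(1-\beta)$ dimensions. The excess over $c$ is a $\beta$ fraction of the total.

**Scope.** The lower bounds are worst-case statements about the trimmed loss. They do not quantify the coefficient of $\epsilon_s^2$, and they do not bound the Euclidean error of an arbitrary AGR. The hard instances need not satisfy the singular value assumption of Bao et al. The two loss bounds quoted in Section 3 do not use that assumption either.

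## 6 CONCLUSION

Label skewness makes honest gradients low-dimensional, but finding that structure efficiently has a price. A server that ignores $s$ extra clients must fit about $cf/s$ extra dimensions, and LATTE shows that this many suffice. It remains open whether the same lower bound holds when the honest subspace is promised to be unique and well conditioned.

## A MISSING PROOFS

### A.1 Upper Bound for LATTE

*Proof of Theorem 5.1.* Let $\mathcal P^*$ and a set $I$ of $n-f$ clients attain $\mathrm{OPT}$. Fix a scale $\lambda\ge\mathrm{OPT}/(\eta c)$, and let $w$ be the final weights at this scale.

**Step 1: total leverage of $I$.** Put $M=M(w)$ and $M_I=\sum_{i\in I}w_ig_ig_i^\top\preceq M$. The linear span of $\mathcal P^*$ has dimension at most $c$, and all $w_i\le1$. So the eigenvalues of $M_I$ beyond the $c$ largest sum to at most $\mathrm{OPT}$. Hence
$$
\sum_{i\in I}\tau_i\le\operatorname{tr}\big(M_I(\lambda I+M_I)^{-1}\big)\le c+\frac{\mathrm{OPT}}\lambda\le(1+\eta)c .
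$$

**Step 2: few clients in $I$ lose weight.** Decreasing any weight increases $(\lambda I+M)^{-1}$ in the semidefinite order. Thus $\tau_i>(1-\eta)\theta$ immediately after client $i$ is reweighted, and updates of other clients preserve this inequality.

By Step 1, at most $(1+\eta)c/((1-\eta)\theta)=s$ members of $I$ have $w_i<1$. At least $n-f-s$ clients therefore keep weight one.

**Step 3: dimension.** Let $\nu_j$ be the eigenvalues of $M$. Each client outside $I$ has leverage at most $\theta$, so
$$
E:=\sum_j\frac{\nu_j}{\lambda+\nu_j}=\sum_i\tau_i\le(1+\eta)c+f\theta\le\frac{1+\eta}{1-\eta}\,c\Big(1+\frac fs\Big).
$$
An eigenvalue above $\lambda/\eta$ contributes more than $1/(1+\eta)$ to $E$. For $\eta\le1/5$ we have $(1+\eta)^2/(1-\eta)\le1+4\eta$. The number of such eigenvalues is thus at most $(1+\eta)E\le k_{\max}$.

**Step 4: loss.** Let $\mathcal P$ be the span of their eigenvectors. By Step 2,
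$$
\ell_{f+s}(\mathcal P)\le\sum_i w_i\operatorname{dist}(g_i,\mathcal P)^2=\sum_{\nu_j\le\lambda/\eta}\nu_j\le\frac\lambda\eta(1+\eta)E\le\frac{\lambda}{\eta}k_{\max}.
$$
If $\mathrm{OPT}>\eta c\lambda_0$, some scale lies between $\mathrm{OPT}/(\eta c)$ and twice that value. Since $1+4\eta\le2$, this scale gives the stated bound.

Otherwise use $\lambda=\lambda_0$, and let $M_1=\sum_{w_i=1}g_ig_i^\top\preceq M$. The nonzero eigenvalues of the integer matrix $Q^2M_1$ are at most $B$, and their product is a positive integer. So every nonzero eigenvalue of $M_1$ is at least $\nu_0>\lambda_0/\eta$. Step 3 gives $\operatorname{rank}M_1\le k_{\max}$, and Step 2 shows that the second recorded subspace has zero loss. ∎

### A.2 The Subspace Gap

The proof of Theorem 5.3 has four parts.

- A.2.1 turns Khot's gap into a small violation of a square-root inequality.
- A.2.2 makes the violation arbitrarily large.
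- A.2.3 converts it into a gap for hypergraph cuts of prescribed size.
- A.2.4 converts cuts into ranks.

We write $\pi(T)$ for the measure of a set $T$. The measure is uniform unless stated otherwise.

We use the following form of the quasi-random PCP theorem.

**Theorem A.1 (Khot, 2006).** *For every $\kappa>0$ there are an integer $q\ge2$ and a randomized reduction, running in time $2^{O(N^\kappa)}$, with the following properties. It maps a SAT instance of size $N$ to a set $\Pi$ of even size and a multiset $V$ of $q$-tuples from $\Pi$. Each coordinate of a uniformly random tuple is uniform on $\Pi$. With high probability:*

- *YES: if the formula is satisfiable, some half of $\Pi$ contains at least a $\frac32 2^{-q}$ fraction of the tuples.*
- *NO: otherwise, every half of $\Pi$ contains at most a $\frac98 2^{-q}$ fraction of the tuples.*

Khot's bounds are $(1-O(1/q))2^{-(q-1)}$ and $2^{-q}+2^{-20q}$ for a large constant $q$. We have weakened both.

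#### A.2.1 A Square-Root Gap

A *coverage function* on $V$ has the form
$$
h(T)=\sum_e w_e\,\mathbf 1[e\cap T\ne\emptyset],
$$
where $e$ ranges over a list of subsets of $V$ with weights $w_e\ge0$.

**Lemma A.2.** *There are constants $a,\gamma\in(0,1)$, depending only on $q$, and an efficiently constructible coverage function $h$ with $a\,h(V)\le1-\gamma$, such that:*

- *YES: some $S$ has $\pi(S)=a$ and $h(S)\le1-\gamma$.*
- *NO: every $T$ has $h(T)\ge\sqrt{\pi(T)/a}$.*

*Proof.* Set $a=\frac32 2^{-q}$, $\zeta=2^{-q}/(8q)$ and $\gamma=\zeta/300$. Repeat all tuples equally so that $a|V|$ is an integer. Let $h_0(T)$ be the fraction of $\Pi$ that occurs in the tuples of $T$. Define
$$
h(T)=\Big(\frac12-\frac{1/2+\zeta}{300}\Big)\mathbf 1[T\neq\emptyset]+\frac{\pi(T)}{2a}+\frac{h_0(T)}{300}.
$$
Each term is a coverage function. Since $a\le3/8$, we have $a\,h(V)\le3/4\le1-\gamma$.

In the YES case, take $a|V|$ tuples inside the good half of $\Pi$. Then $h_0(S)\le1/2$, so $h(S)\le1-\gamma$.

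In the NO case, let $T\neq\emptyset$ and $x=\pi(T)/a$. Each coordinate of a tuple is uniform. So a subset of $\Pi$ of measure at most $1/2+\zeta$ contains at most a fraction
$$
\tfrac98 2^{-q}+q\zeta=\tfrac56a
$$
of the tuples. If $x>5/6$, it follows that $h_0(T)>1/2+\zeta$, and hence $h(T)\ge(1+x)/2\ge\sqrt x$. If $x\le5/6$, then
$$
h(T)\ge\sqrt x+\frac{(1-\sqrt x)^2}{2}-\frac1{300}\ge\sqrt x . \qquad\blacksquare
$$

#### A.2.2 Amplification

Given coverage functions $h$ on $V$ and $h'$ on $V'$, let $h\otimes h'$ use the sets $e\times e'$ with weights $w_ew_{e'}$. On product sets, $(h\otimes h')(S\times S')=h(S)h'(S')$.

**Lemma A.3.** *If $h\ge\sqrt{\pi/a}$ and $h'\ge\sqrt{\pi/a'}$ on all sets, then $h\otimes h'\ge\sqrt{\pi/(aa')}$ on all sets.*

*Proof.* For $T\subseteq V\times V'$, let $T_u$ be its section at $u\in V$. Put $\chi_{e'}(u)=\mathbf 1[T_u\cap e'\ne\emptyset]$. The triangle inequality in $L^2(V,\pi)$ gives
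$$
\begin{aligned}
(h\otimes h')(T)&=\sum_{e'}w_{e'}\,h(\{u:\chi_{e'}(u)=1\})
\ \ge\ \frac1{\sqrt a}\sum_{e'}w_{e'}\|\chi_{e'}\|_2\\
&\ge\frac1{\sqrt a}\Big\|\sum_{e'}w_{e'}\chi_{e'}\Big\|_2
=\sqrt{\frac{\mathbb E_u\,h'(T_u)^2}{a}}
\ \ge\ \sqrt{\frac{\pi(T)}{aa'}} . \qquad\blacksquare
\end{aligned}
$$

#### A.2.3 Cuts of Prescribed Size

Amplification shrinks the good set to measure $a^k$. To restore its measure, we pass to unordered samples of size about $a^{-k}$. The square root in the next inequality is the reason for the square root in Lemma A.2.

**Lemma A.4.** *Let $F:U^t\to\{0,1\}$ be symmetric, with mean $\mu$. For $y\in U^{t-1}$, let $p_y=\mathbb E_uF(y,u)$. Then*
$$
\mu(1-\mu)\le\sqrt t\ \mathbb E_y\sqrt{p_y(1-p_y)} .
$$

*Proof.* Let $X_1,\dots,X_t$ be independent and uniform on $U$. Put
$$
\Delta_j=\mathbb E[F\mid X_j,\dots,X_t]-\mathbb E[F\mid X_{j+1},\dots,X_t].
$$
Then $\sum_j\Delta_j=F-\mu$, so $\mu(1-\mu)=\sum_j\mathbb E[F\Delta_j]$.

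Fix $X_{j+1},\dots,X_t$ and work conditionally on them. The functions $\mathbb E[F\mid X_i]-\mathbb EF$, for $i\le j$, are projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. By symmetry they have equal norms. Their squared norms sum to at most $\operatorname{Var}F\le1/4$. Therefore $\mathbb E_{X_j}\Delta_j^2\le1/(4j)$.

Also $\mathbb E_{X_j}\Delta_j=0$. Applying Cauchy–Schwarz in $X_j$, with all other coordinates fixed, gives
$$
\mathbb E[F\Delta_j]\le\frac1{2\sqrt j}\,\mathbb E_y\sqrt{p_y(1-p_y)} .
$$
Finally, $\sum_{j\le t}1/(2\sqrt j)\le\sqrt t$. ∎

In a weighted hypergraph, let $\operatorname{cut}(F)$ be the total weight of the edges that meet both $F$ and its complement.

**Proposition A.5.** *For fixed $\alpha,\rho\in(0,1)$, an instance from Theorem A.1 can be transformed in polynomial time into a weighted hypergraph with a probability measure $\pi$ on its vertices, such that:*

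- *YES: some $F$ has $\alpha\le\pi(F)\le\alpha+\rho$ and $\operatorname{cut}(F)\le\rho$.*
- *NO: every $F$ has $\operatorname{cut}(F)\ge(2/\rho)\,\pi(F)(1-\pi(F))$.*

*All vertex and edge weights have a polynomially bounded common denominator, and the total edge weight is bounded by a constant.*

*Proof.* Choose an integer $C\ge(2/\rho)\sqrt{\ln(1/\alpha)}$. Choose a constant $k$ so large that $b=a^k$ satisfies
$$
1-b\ge\alpha,\qquad \frac{\alpha}{1-b}\le\alpha+\rho,\qquad 2C(1-\gamma)^k\le\rho .
$$
Let $U=V^k$, $\bar h=h^{\otimes k}$ and $t=\lfloor\ln\alpha/\ln(1-b)\rfloor\ge1$. Then $tb\le\ln(1/\alpha)$ and $\alpha\le(1-b)^t\le\alpha+\rho$.

**Construction.** The vertices are the multisets of size $t$ from $U$, and $\pi$ is the law of $t$ independent uniform draws. Write $[y,u]$ for the multiset formed by $y\in U^{t-1}$ and $u\in U$. For every $y$, every $v\in U$, and every set $e$ of $\bar h$, create the edge
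$$
\{[y,u]:u\in e\cup\{v\}\}\qquad\text{with weight }\ Cw_e/|U|^t .
$$
Since $k$ and $t$ are constants, the claims about size and weights hold.

For a vertex set $F$, let $T_y=\{u:[y,u]\in F\}$ and $p_y=|T_y|/|U|$. If $v\notin T_y$, the edge is cut exactly when $e$ meets $T_y$. If $v\in T_y$, it is cut exactly when $e$ meets $U\setminus T_y$. Thus
$$
\operatorname{cut}(F)=C\,\mathbb E_y\big[(1-p_y)\,\bar h(T_y)+p_y\,\bar h(U\setminus T_y)\big].
$$

**YES.** Let $F$ consist of the multisets that avoid $S^k$. Its measure is $(1-b)^t$. Each $T_y$ is either empty or equal to $U\setminus S^k$, so
$$
\operatorname{cut}(F)\le C\big(b\,\bar h(U)+\bar h(S^k)\big)\le2C(1-\gamma)^k\le\rho .
$$

**NO.** Note that $(1-p)\sqrt p+p\sqrt{1-p}\ge\sqrt{p(1-p)}$. Lemmas A.3 and A.4 give
$$
\operatorname{cut}(F)\ge\frac C{\sqrt b}\,\mathbb E_y\sqrt{p_y(1-p_y)}\ge\frac{C}{\sqrt{tb}}\,\pi(F)(1-\pi(F)).
$$
By the choice of $C$, we have $C/\sqrt{tb}\ge2/\rho$. ∎

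#### A.2.4 From Cuts to Ranks

We use the rank form of Rado's theorem (Rado, 1942). For subspaces $A_1,\dots,A_r$, the maximum rank of a choice of vectors $a_i\in A_i$ equals
$$
\min_{J\subseteq[r]}\Big(\dim\sum_{i\in J}A_i+r-|J|\Big).
$$

**Lemma A.6.** *Consider a hypergraph on $X$ with vertex probabilities $\pi_x$ and edge weights $w_e$. Let $m,D$ be positive integers such that all $D\pi_x$ and $Dw_e$ are integers. We can construct $n=mD$ vectors in $\mathbb Q^D$, with $n\pi_x$ of them assigned to vertex $x$, so that with probability at least $0.99$ every subset $P$ of the vectors satisfies*
$$
\operatorname{rank}P=\min_{T\subseteq X}\big\{D\,\pi(T)+D\operatorname{cut}(T)+|P\setminus P_T|\big\}. \tag{1}
$$
*Here $P_T$ is the set of all vectors assigned to $T$. The time is polynomial in $m$, $D$, the size of the hypergraph and its total weight.*

*Proof.* Replace each edge $e$ by $Dw_e$ unweighted copies. Let $\deg(x)$ count the copies containing $x$, and let $\deg(T)=\sum_{x\in T}\deg(x)$.

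**Step 1: a subspace for each vertex.** Let $W$ be the direct sum of the following spaces:

- a private space $\mathbb Q^{D\pi_x}$ for each vertex $x$;
- the quotient $\mathbb Q^e/\langle\mathbf 1\rangle$ and one additional line, for each edge copy $e$.

Then $\dim W=D+\deg(X)$. Let $A_x$ be spanned by the private space of $x$ and two vectors for each copy $e\ni x$: the class of the unit vector at $x$, and a generator of the additional line.

A copy $e$ contributes $|e\cap T|$ dimensions to $\sum_{x\in T}A_x$ if it is not cut, and $|e\cap T|+1$ if it is cut. Hence
$$
\dim\sum_{x\in T}A_x=D\,\pi(T)+\deg(T)+D\operatorname{cut}(T).
$$

**Step 2: random vectors.** From each $A_x$, draw $\deg(x)$ *auxiliary* vectors and $n\pi_x$ *data* vectors. Each is a combination of the listed generators, with independent coefficients uniform in $\{1,\dots,100\cdot2^n\dim W\}$.

Fix a set $P$ of data vectors, and consider it together with all auxiliary vectors. Their maximum possible rank is witnessed by a nonzero minor of degree at most $\dim W$ in the coefficients. By the Schwartz–Zippel lemma and a union bound over $P$, all these maxima are attained with probability at least $0.99$.

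In Rado's formula we may assume that $J$ contains all or none of the vectors drawn from each $A_x$. The rank is therefore
$$
\min_T\Big\{\dim\sum_{x\in T}A_x+\deg(X\setminus T)+|P\setminus P_T|\Big\},
$$
which equals $\deg(X)$ plus the right side of (1).

**Step 3: the quotient.** Taking $P=\emptyset$ shows that the auxiliary vectors have rank $\deg(X)$. The quotient of $W$ by their span has dimension $D$, and the images of the data vectors satisfy (1). Gaussian elimination computes these images. ∎

*Proof of Theorem 5.3.* Apply Lemma A.6 to the hypergraph of Proposition A.5. Take $m=\lceil2/\rho\rceil$, and let $D$ be any polynomially bounded multiple of the common denominator.

In the YES case, let $H=P_F$. Choosing $T=F$ and $T=X\setminus F$ in (1) gives the two rank bounds.

In the NO case, let $|P|\ge\rho n$ and consider any $T$.

- If $\pi(T)\ge\rho/2$, then $\operatorname{cut}(T)\ge1-\pi(T)$. The first two terms of (1) sum to at least $D$.
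- If $\pi(T)<\rho/2$, then $|P\setminus P_T|\ge\rho n/2\ge D$.

So $P$ has rank $D$.

Every step after Theorem A.1 takes polynomial time, with an exponent depending only on $\kappa,\alpha,\rho$. A polynomial-time distinguisher would thus decide SAT in randomized time $2^{O(N^\kappa)}$ for every $\kappa>0$. This contradicts Assumption 5.2. ∎

### A.3 Lower Bound with Label Skewness and Server Data

*Proof of Theorem 5.4.*

**Step 1: parameters.** Choose a rational $\phi'>\phi$ with $\beta+\phi'<1$ and $K<1+\beta/\phi'$. Set $\alpha=\phi'/(\beta+\phi')$, so that $K\alpha<1$. Choose $\rho>0$ with
$$
K(\alpha+2\rho)<1,\qquad \rho\le\frac{\phi'-\phi}{\beta+\phi'} .
$$

Take an instance from Theorem 5.3 with $n_0$ vectors. By repeating all vectors equally, we may assume that $n=n_0/(\beta+\phi')$, $f=\beta n$ and $s=\phi n$ are integers. Add $n-n_0$ zero vectors, and call the resulting list $x_1,\dots,x_n$. Put $c=\lfloor(\alpha+2\rho)D\rfloor+1$, taking $D$ large enough that $c\ge2$ and $Kc<D-1$.

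In the YES case, declare $H$ and the added zeros honest. At most $(1-\alpha)n_0=f$ vectors remain. The honest vectors span a linear space $Y$ of dimension at most $c-1$.

In the NO case, an affine subspace missing at most $f+s$ vectors contains at least $(\phi'-\phi)n\ge\rho n_0$ of the original ones. These span $\mathbb Q^D$, so the subspace has dimension at least $D-1>Kc$.

**Step 2: gradients and label distributions.** Let $v_1,\dots,v_c\in\mathbb Q^{c-1}$ be the standard basis vectors together with $-\mathbf 1$. Their simplex contains the cube of radius $1/(2c)$ about the origin.

Draw a $(c-1)\times D$ matrix $L$ with independent entries uniform in $\{1,\dots,100c\}$. Rescale it so that every $Lx_i$ lies in this cube. Let $p_i$ be the barycentric coordinates of $Lx_i$. Client $i$ reports $p_i$ and
$$
g_i=(Lx_i,\ \xi x_i),
$$
where $\xi>0$ is chosen below. The map $x_i\mapsto g_i$ is the restriction of an injective linear map, so the conclusion in the NO case is unchanged.

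In the YES case, the Schwartz–Zippel lemma shows that $L$ is injective on $Y$ with probability at least $0.99$. Let the columns of $Z$ be a basis of $Y$ chosen from the honest $x_i$. Put $\Theta=Z(LZ)^+$, so that $\Theta Lx=x$ on $Y$. Define
$$
\gamma_z=(v_z,\ \xi\Theta v_z).
$$
Every honest client satisfies $g_i=\sum_zp_{iz}\gamma_z$, and the $\gamma_z$ are at distance at least one from each other. This is a noise-free label-skew instance, realized by the class risks $w\mapsto\langle\gamma_z,w\rangle$.

**Step 3: server gradients.** By Cramer's rule, the entries of $\Theta$ have polynomial bit length, uniformly over the choice of $Z$. The reduction can therefore compute a bound $R\ge\max\{1,\max_z\|\Theta v_z\|\}$ without knowing $Y$.

Set $\omega=1/(100c)$ and $\xi=\epsilon_s/(10cR)$. Let
$$
\hat\gamma_z=
\begin{cases}
(v_z,\ 0)&\text{with probability }1-\omega,\\
(v_z,\ \xi\Theta v_z/\omega)&\text{with probability }\omega .
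\end{cases}
$$
This estimate is unbiased, with variance at most $\xi^2R^2/\omega\le\epsilon_s^2$. With probability at least $0.99$, all $c$ server gradients equal the known vectors $(v_z,0)$. The reduction supplies these known vectors to the algorithm.

**Step 4: decision.** Run the assumed algorithm within its time bound. Accept if it returns a subspace of dimension at most $Kc$ containing at least $n-f-s$ gradients. In the YES case this happens with probability at least $2/3-0.02$. In the NO case no such subspace exists. Repetition contradicts Theorem 5.3. ∎

### A.4 NP-Hardness

For a graph with nonnegative rational capacities and uniform vertex measure $\pi$, define the sparsity of a nontrivial cut by
$$
\psi(T)=\frac{\operatorname{cap}(T)}{\pi(T)(1-\pi(T))}.
$$
OpenAI (2026) proves that approximating $\psi^*=\min_T\psi(T)$ within any fixed factor is NP-hard.

*Proof of Theorem 5.5.* We use the assumed algorithm to approximate $\psi^*$. The case $\psi^*=0$ is a connectivity test, so assume $\psi^*>0$.

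Let the graph have $N$ vertices. By trying polynomially many choices, we may assume that we know a number $\bar\psi\in[\psi^*,2\psi^*]$ and the measure $\beta\in[1/N,1/2]$ of the smaller side of an optimal cut.

**Step 1: the instance.** Fix $\rho\le\eta/20$ with $1/\rho$ an integer. Let $D$ be the least multiple of $N$ that is at least $\max\{N^3,20N/\eta\}$. Give edge $e$ the weight $\min\{1,\rho\operatorname{cap}_e/\bar\psi\}$, rounded down to a multiple of $1/D$. The optimal cut then has weight at most $\rho\beta$.

Apply Lemma A.6 with $m=2/\rho$, and set
$$
f=\beta n,\qquad s=(1-\beta-\rho)n,\qquad c=\lfloor(1-\beta+\rho\beta)D\rfloor+1 .
$$
By (1), the $n-f$ vectors of the larger side lie in a subspace of dimension $c-1$. Enclosing them in a simplex of that subspace makes this a noise-free label-skew instance.

**Step 2: a set of deficient rank.** We have $(1-\beta+\rho\beta)/(1-\beta-\rho)\le1+4\rho$ and $f/s<2$. The algorithm therefore returns an affine subspace of dimension at most
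$$
c+(1-\eta)\frac{cf}{s}\le D\big(1-\beta(\eta-5\rho)\big)+3\le D-2 .
$$
It contains a set $P$ of at least $n-f-s=\rho n$ vectors, and $\operatorname{rank}P<D$.

**Step 3: a sparse cut.** The objective in (1) is a graph cut plus terms depending on single vertices, so a minimum-cut computation finds a minimizer $T$. Its value is less than $D$. As in the proof of Theorem 5.3, this forces
$$
\pi(T)\ge\rho/2,\qquad \operatorname{cut}(T)<1-\pi(T).
$$
In particular $T$ is nontrivial, and it cuts no edge whose weight was capped at one. Rounding changed its weight by at most $N^2/D\le1/N\le1-\pi(T)$. Hence
$$
\frac{\rho\operatorname{cap}(T)}{\bar\psi}\le2(1-\pi(T)),
\qquad\text{so}\qquad
\psi(T)\le\frac{4\bar\psi}{\rho^2}\le\frac{8\psi^*}{\rho^2}.
$$
Returning the sparsest cut found over all choices gives a randomized constant-factor approximation. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
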